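# On the Regret of Online Control with Slowly Decaying Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly must a dynamical system forget its past for an online controller to compete with the best of $N$ policies over $T$ rounds? Existing $\sqrt T$ regret bounds need summable transients, and usually exponential stability. We determine the minimax regret, up to universal constants, for every rate of forgetting. Suppose that changing the state changes the cost of a policy over the next $n$ rounds by at most $\beta(1)+\dots+\beta(n)$, with $\beta$ nonincreasing. With full information, the minimax expected regret is of order
$$\sqrt{T\log N}\,\Big(1+\sum_{n\le T/\log N}\frac{\beta(n)}{\sqrt n}\Big).$$
Summability is therefore unnecessary: $\sqrt T$ regret is attainable exactly when $\sum_n\beta(n)/\sqrt n$ converges. The optimal algorithm adds hysteresis to exponential weights and rounds the weights in last-in-first-out order. We also find the minimax regret under bandit feedback, the rates for incrementally gain stable systems, and the optimal bound for online convex optimization with slowly fading memory.

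## 1 Introduction

In online control, a learner steers a system along a single trajectory while costs and disturbances change adversarially. It is compared with the best policy in a given class, run from the beginning. Regret of order $\sqrt T$ is attainable for strongly stable linear systems [1], and related guarantees hold for nonlinear systems that are exponentially incrementally stable [8, 18]. Stability is what allows the learner to change its mind, since the state after a change of policy soon approaches the trajectory that the new policy would have produced.

Many stable systems, however, forget at only a polynomial rate. Under cubic damping, the distance between two trajectories can decay like $n^{-1/2}$, so one change of policy has an unbounded total cost. We ask what regret is achievable in such systems. Our main observation is that the number of changes is the wrong quantity to control. Changes that occur close together share one transient, so a learner should cluster them. The cost sequences that prevent clustering contain trends, and the learner can profit from these trends by enough to pay for the extra transients.

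**Related Work.** Two lines of research bear on this question.

*Online control under stability assumptions:* Lin et al. [18] study online policy selection under exponentially contracting perturbations, and Even-Dar et al. [13] study adversarial Markov decision processes under geometric mixing. With bandit feedback, Li et al. [17] obtain regret $\tilde O(N^{1/3}T^{2/3})$ under exponential stability, and Kim and Lavaei [15] extend this approach to asymptotically stabilizing controllers. These two papers also handle destabilizing candidates and unbounded states, which we do not. Tu et al. [21] introduced incremental gain stability to quantify sub-exponential stability in imitation learning. We use their definition and their Hölder argument in Section 3.

*Online learning with memory and switching costs:* Bounded memory is handled by batching [4, 19], by rarely switching algorithms [14], or by slowly moving iterates [3]. Kumar et al. [16] extend the last approach to unbounded memory. General frameworks for reactive environments appear in [7, 11]. Altschuler and Talwar [2] determine the trade-off between regret and the number of switches, and Dekel et al. [12] prove a $\tilde\Omega(N^{1/3}T^{2/3})$ lower bound for bandits with switching costs. To our knowledge, the minimax regret under non-summable transients was not known in either feedback model.

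**Contributions.** We prove matching upper and lower bounds for every nonincreasing profile $\beta$, with full information (Theorems 4.1 and 4.2) and with bandit feedback (Theorem 4.3).

For $\beta(n)=n^{-\kappa}$ with $0<\kappa<1$, the optimal switching trade-off [2] gives full-information regret $\tilde O(T^{1/(1+\kappa)})$. We show that the minimax rate is $T^{\max\{1/2,\,1-\kappa\}}$, with one extra logarithm at $\kappa=1/2$. This is polynomially smaller for every such $\kappa$. For cubic damping, it replaces $T^{2/3}$ by $\sqrt T\log T$.

For convex parameter sets, we give a deterministic algorithm with dimension-free regret (Theorem 4.5). Its bound depends on the half moment of the memory, where earlier bounds depend on the first moment, and this dependence is optimal.

## 2 Problem Statement

Consider the system
$$x_{t+1}=f_t(x_t,u_t),\qquad x_t\in X,\quad u_t\in U,\quad t=1,\dots,T,$$
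with costs $c_t:X\times U\to[0,1]$. Disturbances are absorbed into $f_t$. The sequence $(f_t,c_t)_t$ is arbitrary but fixed in advance. The learner is given $x_1$ and $N\ge2$ policies, where policy $i$ is a sequence of maps $\pi^i_t:X\to U$.

In round $t$ the learner observes $x_t$ and chooses any $u_t\in U$, possibly at random. With *full information* it then observes $f_t$ and $c_t$. This is the case when the model is known and the disturbance and cost are revealed after each round. With *bandit feedback* it observes only $c_t(x_t,u_t)$ and the next state.

Let $J^i_{s,n}(x)$ be the total cost in rounds $s,\dots,s+n-1$ of running policy $i$ from state $x$ at time $s$. The regret is
$$\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\min_i J^i_{1,T}(x_1).$$
We write $\ell_t(i)$ for the cost in round $t$ of policy $i$ when run from $x_1$ at time $1$. With full information, the learner can compute $\ell_t\in[0,1]^N$ by simulation after round $t$.

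Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise.

## 3 Transient Profiles

We measure stability by the cumulative cost of starting from the wrong state.

**Definition 3.1 (Transient profile).** Let $\beta(1)\ge\beta(2)\ge\dots\ge0$ and $H(n):=\sum_{k=1}^n\beta(k)$. An instance has *profile* $\beta$ if, for every policy $i$, all $s,n$ with $s+n-1\le T$, and all $x,x'\in X$,
$$|J^i_{s,n}(x)-J^i_{s,n}(x')|\le H(n).$$

No pointwise decay is required. Since costs lie in $[0,1]$, we may replace $H(n)$ by $\min\{n,H(n)\}$, so assuming $\beta\le1$ loses nothing. The full-information regret will be governed by
$$\Lambda(m):=1+\sum_{n=1}^m\frac{\beta(n)}{\sqrt n}.$$

The next condition is the zero-input case of the incremental gain stability of [21], with linear dependence on the initial distance.

**Definition 3.2 (IGS).** Let $a>1$ and $\zeta\ge1$. Suppose that $X$ has diameter at most $1$ in some norm, and that every map $x\mapsto c_t(x,\pi^i_t(x))$ is $1$-Lipschitz. The instance is *$(a,\zeta)$-IGS* if any two trajectories of the same policy, started at any time $s$, satisfy
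$$\sum_{t=s}^T\|x_t-x'_t\|^a\le\zeta\|x_s-x'_s\|.$$

**Proposition 3.3.** *An $(a,\zeta)$-IGS instance has profile $\beta(n)=Cn^{-1/(a-1)}$, where $C$ depends only on $a$ and $\zeta$.*

All proofs are in the appendices.

### 3.1 Examples of Transient Profiles

(a) Exponentially incrementally stable closed loops on a bounded set, with Lipschitz costs, have profile $C\rho^n$ for some $\rho<1$.

(b) For $p>0$ and $0<\eta<4/(5+p)$, Tu et al. [21] show that the scalar map $x\mapsto x-\eta x|x|^p/(1+|x|^p)$ shrinks every distance $d\le1$ by at least $\eta2^{-2-p}d^{1+p}$. Additive disturbances cancel between two trajectories. On an invariant interval of length one, such closed loops with $1$-Lipschitz costs are therefore IGS with $a=1+p$. Cubic damping is the case $a=3$.

(c) In a Markov decision process, take $x_t$ to be the law of the state and $u_t$ to be a decision rule. The profile is $\beta$ if each policy brings any two initial laws within total variation distance $\beta(n)$ after $n-1$ steps. This includes polynomial mixing.

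## 4 Algorithms and Theoretical Results

Algorithm 1 has two parts. The first maintains weights $p_t=e^{v_t}$ on the policies. For each time scale $n$, it also keeps a vector $y^n_t$ that trails $v_t$ and moves only when needed to stay in $[v_t-r_n,v_t]$. This is the play operator from the theory of hysteresis [9]. Without these vectors, the update is ordinary exponential weights. With them, the weights respond more strongly just after a reversal than late in a trend, and the learner gains on every large oscillation.

The second part rounds the weights to a single policy. It keeps a uniform point under the graph of $p_t$, as in the classical maximal coupling [20]. When a policy loses weight, the mass that arrived most recently leaves first. This makes switches cluster in time.

Operations on vectors are coordinatewise, and $\mathrm{clip}(y;b,b')$ is the point of $[b,b']$ nearest to $y$.

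> **Algorithm 1: Hysteretic Hedge**
>
> **Input:** $T$, $N$, and $\beta$. Put $m=\lceil T/\log N\rceil$ and $\lambda_0=\sqrt{T/\log N}$. For $1\le n<m$, put
> $$w_n=\beta(n)-\beta(n+1),\qquad r_n=\sqrt n/\lambda_0,\qquad \lambda_n=w_n\sqrt n\,\lambda_0.$$
> Initialize $v_1=y^n_1=-(\log N)\mathbf 1$. For $t=1,\dots,T$:
>
> 1. Let $p_t=e^{v_t}$ and $A_t=\{(i,h):0<h\le p_t(i)\}$.
> 2. If $t=1$, draw $(i_1,h_1)$ uniformly from $A_1$. Otherwise, set $(i_t,h_t)=(i_{t-1},h_{t-1})$ if this point lies in $A_t$, and draw $(i_t,h_t)$ uniformly from $A_t\setminus A_{t-1}$ if it does not.
> 3. Play $u_t=\pi^{i_t}_t(x_t)$, and compute $\ell_t$.
> 4. Find $v_{t+1}$ and a scalar $\mu_t$ such that $\sum_ie^{v_{t+1}(i)}=1$ and
> $$\lambda_0(v_{t+1}-v_t)+\sum_{n=1}^{m-1}\lambda_n(y^n_{t+1}-y^n_t)=\mu_t\mathbf 1-\ell_t,\tag{4.1}$$
> where $y^n_{t+1}=\mathrm{clip}(y^n_t;\,v_{t+1}-r_n,\,v_{t+1})$.

Step 4 has a unique solution, and finding it is a monotone search over $\mu_t\in[0,1]$ (Proposition B.1).

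**Full information.** Our main result is the following pair of bounds.

**Theorem 4.1 (Upper bound).** *On every instance with profile $\beta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le4\sqrt{T\log N}\;\Lambda\big(\lceil T/\log N\rceil\big).$$

**Theorem 4.2 (Lower bound).** *Let $\beta\le1$ and $2\le N\le2^T$. For every full-information learner, there is an instance with profile $\beta$ on which*
$$\mathrm{Reg}_T\gtrsim\sqrt{T\log N}\;\Lambda\big(\lceil T/\log N\rceil\big).$$
*The instance has known linear time-invariant dynamics, a scalar input, and convex costs.*

In particular, for fixed $N$ the minimax regret is $O(\sqrt T)$ if and only if $\sum_n\beta(n)/\sqrt n<\infty$.

**Bandit feedback.** Here the standard method is to hold each policy for a fixed number $\tau$ of rounds [4, 17]. We show that it cannot be improved for any profile.

**Theorem 4.3.** *Let $\beta\le1$ and $2\le N\le T$. The minimax bandit regret over instances with profile $\beta$ is, up to universal constants,*
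$$\min_{\tau\in\{1,\dots,T\}}\Big\{\sqrt{NT\tau}+\frac{T\,H(\tau)}{\tau}\Big\}.$$

**Rates under incremental gain stability.** The hard instances can be chosen to be IGS, which gives the following rates.

**Corollary 4.4.** *Fix $a>1$ and $\zeta\ge2^a$. In the ranges of $N$ above, and up to constants depending on $(a,\zeta)$, the minimax regret over $(a,\zeta)$-IGS instances is:*

| Exponent | Full information | Bandit feedback |
|---|---|---|
| $1<a\le2$ | $\sqrt{T\log N}$ | $N^{1/3}T^{2/3}$, up to factors of $\log T$ |
| $2<a<3$ | $\sqrt{T\log N}$ | $T(N/T)^{1/(a+1)}$ |
| $a=3$ | $\sqrt{T\log N}\,\log(2T/\log N)$ | $T(N/T)^{1/4}$ |
| $a>3$ | $T\big((\log N)/T\big)^{1/(a-1)}$ | $T(N/T)^{1/(a+1)}$ |

**Comparing with rare switching.** With a budget of $S$ switches, the optimal regret on the simulated losses is $\tilde\Theta(\sqrt T+T/S)$ for fixed $N$ [2]. Adding the worst-case transient cost $S\,H(T/S)$ and optimizing over $S$ gives $\tilde O(T^{1-1/a})$ for $a>2$. That argument loses the $\sqrt T$ rate at $a=2$, whereas the true threshold is $a=3$.

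**Tuning.** For $a<3$, the learner does not need to know $a$ or $\zeta$. Run Algorithm 1 with $\beta_0(n)=n^{-1/2}/\log^2(n+1)$, for which $\Lambda$ is bounded. By Proposition 3.3, the true $H$ exceeds the partial sums of $\beta_0$ by at most a constant $C'(a,\zeta)$. This adds at most $C'$ per switch in the proof of Theorem 4.1, and (B.1) bounds the expected number of switches by $\sqrt{T\log N}$. The regret remains $O(\sqrt{T\log N})$.

### 4.1 Convex Policy Classes

Now let policies be indexed by a closed convex set $\Theta$ of diameter at most $1$ in a Hilbert space. The learner chooses $\theta_t\in\Theta$, pays $F_t(\theta_1,\dots,\theta_t)$, and observes $F_t$. As in [3, 16], assume that $\bar F_t(\theta):=F_t(\theta,\dots,\theta)$ is convex. Assume also that, for known $\nu_n\ge0$,
$$|F_t(\theta_{1:t})-F_t(\theta'_{1:t})|\le\sum_{n=0}^{t-1}\nu_n\|\theta_{t-n}-\theta'_{t-n}\|.$$
The regret is $\sum_tF_t(\theta_{1:t})-\inf_\theta\sum_t\bar F_t(\theta)$.

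**Theorem 4.5.** *Let $T\ge2$. A deterministic algorithm has regret at most*
$$\sqrt T\Big(\nu_0+2\sum_{1\le n<T}\nu_n\sqrt n\Big).$$
*For $\Theta=[-\frac12,\frac12]$, every learner has expected regret at least $\frac{\sqrt T}{32}\big(\nu_0+\sum_{1\le n\le T/2}\nu_n\sqrt n\big)$ on some sequence of linear losses.*

The two bounds match up to a constant whenever $\nu_n$ is nonincreasing. The slow-iterate argument of [3, 16] gives a bound of order $\big(T\sum_n\nu_n\cdot\sum_n(n+1)\nu_n\big)^{1/2}$. By Cauchy–Schwarz, ours is never of larger order. For $\nu_n=(n+1)^{-\alpha}$, it extends the $\sqrt T$ rate from $\alpha>2$ to $\alpha>3/2$, and the latter range is exact.

## 5 Conclusions and Future Work

We characterized the minimax regret of online policy selection for every transient profile. For transients of order $n^{-\kappa}$, the exponent of $T$ starts to degrade at $\kappa=1/2$ with full information and at $\kappa=1$ with bandit feedback.

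Two questions remain. First, Theorem 4.1 bounds the regret in expectation, and we do not know whether the same rate holds with high probability. Second, it would be useful to combine Algorithm 1 with the tests of [15, 17] for discarding destabilizing policies on unbounded state spaces.

## Appendix A: Transient Profile Proofs

### A.1 Preliminaries

For a cutoff $M\ge1$, put $w_n=\beta(n)-\beta(n+1)$ for $n<M$ and $w_M=\beta(M)$. These weights are nonnegative, and $\sum_{n=k}^Mw_n=\beta(k)$ for $k\le M$. Exchanging the order of summation gives, for any $\phi$ with $\phi(0)=0$,
$$\sum_{n=1}^Mw_n\phi(n)=\sum_{n=1}^M\beta(n)\big(\phi(n)-\phi(n-1)\big).$$
Taking $\phi(n)=\min\{n,\tau\}$ and $\phi(n)=\sqrt n$ yields
$$\sum_{n=1}^Mw_n\min\{n,\tau\}\le H(\tau),\qquad \frac{\Lambda(M)-1}2\le\sum_{n=1}^Mw_n\sqrt n\le\Lambda(M)-1.\tag{A.1}$$

### A.2 Proof of Proposition 3.3

Put $\kappa=1/(a-1)$. Let $d_k$ be the distance between the two trajectories $k$ steps after they start, with $d_k=0$ beyond the horizon. Let $S_k=\sum_{j\ge k}d_j^a$. Applying Definition 3.2 from step $k$ gives $S_k\le\zeta d_k$. While $S_{k+1}>0$, convexity of $s\mapsto s^{1-a}$ implies
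$$S_{k+1}^{1-a}-S_k^{1-a}\ge(a-1)S_k^{-a}d_k^a\ge(a-1)\zeta^{-a}.$$
Hence $S_k\le(\kappa\zeta^a/k)^\kappa$ for $k\ge1$.

We apply Hölder's inequality as in [21], but on dyadic blocks. Since $(1+\kappa)/a=\kappa$,
$$\sum_{j=k}^{2k-1}d_j\le k^{1-1/a}S_k^{1/a}\le C_1k^{1-\kappa}\le2C_1\sum_{k/2<j\le k}j^{-\kappa},$$
where $C_1=(\kappa\zeta^a)^{\kappa/a}$. Summing over powers of two $k<n$ and using $d_0\le1$ gives
$$\sum_{j<n}d_j\le(1+2C_1)\sum_{j=1}^nj^{-\kappa}.$$
The closed-loop costs are $1$-Lipschitz, so the same bound holds for the difference in cost. ∎

## Appendix B: Proof of Theorem 4.1

The losses $\ell_t$ do not depend on the learner's actions, so $v_t$ and $y^n_t$ are deterministic. Sums over $n$ run over $1\le n<m$ unless indicated. Define
$$q^n_t:=e^{y^n_t},\qquad V_n:=\sum_{t=1}^T\sum_{i=1}^N\big(q^n_{t+1}(i)-q^n_t(i)\big)_+.$$
By construction, $e^{-r_n}p_t\le q^n_t\le p_t$. In particular, $\|q^n_t\|_1\ge1-r_n$.

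The upward movement $V_n$ will enter the regret on simulated losses with a negative sign, and the transient cost with a positive sign. The parameters are chosen so that the two cancel.

### B.1 The Weights

**Proposition B.1.** *Step 4 has a unique solution. It satisfies $\mu_t\in[0,1]$ and*
$$\sum_i\big(p_t(i)-p_{t+1}(i)\big)_+\le1/\lambda_0.\tag{B.1}$$

*Proof.* Coordinate $i$ of the left side of (4.1) is a continuous, strictly increasing function of $v_{t+1}(i)$ with range $\mathbb R$. Each of its terms is nondecreasing and vanishes at $v_{t+1}(i)=v_t(i)$. So each value of $\mu_t$ determines $v_{t+1}$, whose coordinates are continuous and strictly increasing in $\mu_t$.

At $\mu_t=0$ we have $v_{t+1}\le v_t$, and at $\mu_t=1$ we have $v_{t+1}\ge v_t$. Exactly one $\mu_t$ therefore normalizes $e^{v_{t+1}}$, and it lies in $[0,1]$.

In each coordinate, all terms on the left of (4.1) have the same sign. Hence $|v_{t+1}-v_t|\le1/\lambda_0$, and so $p_{t+1}\ge(1-1/\lambda_0)p_t$. This gives (B.1). ∎

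**Proposition B.2.** *For every policy $i$,*
$$\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big)\le\frac T{\lambda_0}+\Big(\lambda_0+\sum_n\lambda_n\Big)\log N+\sum_n\lambda_nr_n(1-V_n).$$

*Proof.* Sum coordinate $i$ of (4.1) over $t$. Since $y^n_{T+1}\le v_{T+1}\le0$,
$$\sum_t\big(\mu_t-\ell_t(i)\big)\le\Big(\lambda_0+\sum_n\lambda_n\Big)\log N.\tag{B.2}$$

Next, fix $n$ and a coordinate, and drop both from the notation. Convexity of the exponential gives $q_{t+1}(y_{t+1}-y_t)\ge q_{t+1}-q_t$. If $y$ decreases, then $y_{t+1}=v_{t+1}$, so $p_{t+1}=q_{t+1}$. If $y$ increases, then $y_{t+1}=v_{t+1}-r$, so $p_{t+1}\ge(1+r)q_{t+1}$. In all cases,
$$p_{t+1}(y_{t+1}-y_t)\ge(q_{t+1}-q_t)+r(q_{t+1}-q_t)_+.$$
Summing over coordinates and rounds,
$$\sum_t\langle p_{t+1},y^n_{t+1}-y^n_t\rangle\ge\|q^n_{T+1}\|_1-1+r_nV_n\ge r_n(V_n-1).$$
Also, $\langle p_{t+1},v_{t+1}-v_t\rangle=\mathrm{KL}(p_{t+1}\|p_t)\ge0$. Taking the inner product of (4.1) with $p_{t+1}$ and summing over $t$ therefore gives
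$$\sum_t\big(\mu_t-\langle p_{t+1},\ell_t\rangle\big)\ge\sum_n\lambda_nr_n(V_n-1).\tag{B.3}$$
Subtract (B.3) from (B.2). The claim follows because $\langle p_t-p_{t+1},\ell_t\rangle\le1/\lambda_0$ by (B.1). ∎

### B.2 The Rounding

Say that a *switch* occurs at time $s\ge2$ if $i_s\ne i_{s-1}$. Let $E_{t,n}$ be the event that a switch occurs at some $s\in(t-n,t]$.

**Proposition B.3.** *The index $i_t$ has law $p_t$. For $1\le n<m$,*
$$\sum_{t=1}^T\mathbb P(E_{t,n})\le r_nT+nV_n.$$

*Proof.* Each $A_t$ has measure one, so $A_{t-1}\setminus A_t$ and $A_t\setminus A_{t-1}$ have equal measure. By induction, $(i_t,h_t)$ is uniform on $A_t$.

A point redrawn at time $s$ lies outside $A_{s-1}$. Let $t'=\max\{1,t-n\}$. By backward induction, if $(i_t,h_t)\in\bigcap_{s=t'}^tA_s$, then no redraw occurs in $(t',t]$. Therefore
$$\mathbb P(E_{t,n})\le1-\sum_i\min_{t'\le s\le t}p_s(i).$$
For every $s\in[t',t]$,
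$$p_s(i)\ge q^n_s(i)\ge q^n_t(i)-\sum_{k=t'+1}^t\big(q^n_k(i)-q^n_{k-1}(i)\big)_+.$$
So $\mathbb P(E_{t,n})$ is at most $r_n$ plus the upward movement of $q^n$ during $(t',t]$. Each time $k$ belongs to at most $n$ of these windows. ∎

### B.3 Proof

Split the horizon into maximal intervals on which $i_t$ is constant. On the first interval, the learner's costs are exactly $\ell_t(i_t)$. On a later interval of length $n$, their sum exceeds $\sum_t\ell_t(i_t)$ by at most $H(n)$, by Definition 3.1.

Charge $\beta(k)$ to the $k$th round of each later interval, and put $w_m=\beta(m)$. The charge in round $t$ is then at most $w_m+\sum_nw_n\mathbf 1\{E_{t,n}\}$. Since $\lambda_nr_n=nw_n$, the terms in $V_n$ from Propositions B.2 and B.3 cancel, leaving
$$\mathrm{Reg}_T\le\frac T{\lambda_0}+\lambda_0\log N+\sum_n\big(\lambda_n\log N+w_nr_nT+nw_n\big)+w_mT.$$

Put $R=\sqrt{T\log N}$. The first two terms each equal $R$, and $\lambda_n\log N=w_nr_nT=w_n\sqrt n\,R$. For $n<m$ we have $n<T/\log N$, so $n\le\sqrt n\,R/\log N\le2\sqrt n\,R$. Finally, $T\le\sqrt m\,R$. By (A.1),
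$$\mathrm{Reg}_T\le R\Big(2+4\sum_{n=1}^mw_n\sqrt n\Big)\le4R\,\Lambda(m).\qquad∎$$

## Appendix C: Proof of Theorem 4.2

The adversary draws random signs and, at every time scale, adds a drift that repeats their recent majority. All these drifts are correlated with the same random walk. As a result, their contributions to the advantage of the best policy add linearly.

### C.1 Preliminaries

Let $\xi_1,\dots,\xi_L$ be independent uniform signs. With $\mathrm{sgn}(0)=0$, define
$$\sigma^n_t:=\mathrm{sgn}(\xi_{t-n}+\dots+\xi_{t-1})\ \text{ for }n<t\le L,\qquad\sigma^n_t:=0\ \text{ for }t\le n.$$

**Proposition C.1.** *Let $b_0,b_1,\dots\ge0$ and $D=\sum_{t=1}^L\big(b_0\xi_t+\sum_{n\ge1}b_n\sigma^n_t\big)$. Then*
$$\mathbb E|D|\ge\frac{\sqrt L}{16}\Big(b_0+\sum_{1\le n\le L/2}b_n\sqrt n\Big).$$

*Proof.* Put $\omega=L^{-1/2}$ and $\varphi=\sin(\omega\sum_t\xi_t)$. Let $S$ be the sum of any $n$ of the signs. By independence and symmetry,
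$$\mathbb E[\mathrm{sgn}(S)\varphi]=(\cos\omega)^{L-n}\,\mathbb E\sin(\omega|S|).$$
The first factor is at least $(1-\frac1{2L})^L\ge\frac12$.

We have $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. Two applications of Cauchy–Schwarz give $\mathbb E|S|^3\le\sqrt3\,n^{3/2}$ and $\mathbb E|S|\ge\sqrt{n/3}$. Since $\sin x\ge x-x^3/6$ for $x\ge0$ and $\omega^2n\le1$,
$$\mathbb E\sin(\omega|S|)\ge\omega\sqrt n\Big(\frac1{\sqrt3}-\frac{\sqrt3}6\Big)\ge\frac{\omega\sqrt n}4.$$
Thus $\mathbb E[\mathrm{sgn}(S)\varphi]\ge\frac18\sqrt{n/L}$. The case $n=1$ covers $\xi_t$. As $|\varphi|\le1$,
$$\mathbb E|D|\ge\mathbb E[D\varphi]\ge\frac{b_0\sqrt L}8+\sum_{1\le n<L}b_n\frac{L-n}8\sqrt{\frac nL},$$
which implies the claim. ∎

### C.2 Proof

**The instance.** Put $k=\lfloor\log_2N\rfloor$, $L=\lfloor T/k\rfloor\ge1$, and $M=\lfloor L/2^{14}\rfloor$. Take the weights $w_1,\dots,w_M$ from Appendix A.1, whose sum is at most $1$. Let $U=[-1,1]$, $X=[-1,1]^M$, $x_1=0$, and
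$$x_{t+1}(n)=\Big(1-\frac1n\Big)x_t(n)+\frac{u_t}n,\qquad n=1,\dots,M.\tag{C.1}$$
If $M=0$, the state space is a single point and all sums over $n$ are empty.

Use $k$ epochs of length $L$, and give any remaining rounds zero cost. For each $s\in\{\pm1\}^k$, include a policy that plays $s_e$ throughout epoch $e$. Duplicate policies if needed to reach $N$. In each epoch, draw fresh signs, index the rounds by $t=1,\dots,L$, and set $c_t=(g_t+2)/6$, where
$$g_t(x,u)=-\xi_tu+\sum_{n=1}^Mw_n\big(|u-x(n)|-\sigma^n_tx(n)\big)\in[-2,4].$$

**The profile.** Put $\|x\|=\frac12\sum_nw_n|x(n)|$. Each $c_t(\cdot,u)$ is $1$-Lipschitz for this seminorm. Under a common policy, the difference between two states in coordinate $n$ is at most $2$ and shrinks by the factor $1-1/n$ in each round. Over $\tau$ rounds, the costs therefore differ by at most $\sum_nw_n\min\{n,\tau\}$. By (A.1), this is at most $H(\tau)$.

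**The learner's cost.** Fix an epoch. The control $u_t$ is independent of $\xi_t$, so $\mathbb E[\xi_tu_t]=0$. For $t>n$, the state $x_{t-n}$ is independent of $\xi_{t-n},\dots,\xi_{t-1}$, so $\mathbb E[\sigma^n_tx_{t-n}(n)]=0$. By (C.1),
$$|x_t(n)-x_{t-n}(n)|\le\frac1n\sum_{j=t-n}^{t-1}|u_j-x_j(n)|.$$
Summing over $t$ gives $\mathbb E\sum_t\sigma^n_tx_t(n)\le\mathbb E\sum_t|u_t-x_t(n)|$. Hence $\mathbb E\sum_tg_t(x_t,u_t)\ge0$ for every learner.

**The best policy's cost.** Let $D=\sum_t(\xi_t+\sum_nw_n\sigma^n_t)$. A policy that plays $s_e$ has $\sum_t|s_e-x_t(n)|\le2n$, whatever its state at the start of the epoch. Its total $g$-cost in the epoch is thus at most $-s_eD+4\sum_nnw_n$. One of the policies achieves $s_eD=|D|$ in every epoch.

We have $4\sum_nnw_n\le4\sqrt M\sum_nw_n\sqrt n\le\frac{\sqrt L}{32}\sum_nw_n\sqrt n$. By Proposition C.1 and (A.1), the regret averaged over the signs is at least
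$$\frac k6\cdot\frac{\sqrt L}{32}\Big(1+\sum_nw_n\sqrt n\Big)\ge\frac{k\sqrt L}{384}\Lambda(M).$$
Some fixed choice of signs attains this bound.

Finally, $L\ge T/(2k)$ and $k\ge\frac12\log N$, so $k\sqrt L\ge\frac12\sqrt{T\log N}$. Also,
$$m:=\lceil T/\log N\rceil\le\frac{L+1}{\log2}+1\le4L.$$
If $M\ge1$, then $m\le2^{17}M$, so $\Lambda(m)\le2^{17}\Lambda(M)$ because $\beta(n)/\sqrt n$ is nonincreasing. If $M=0$, then $m<2^{16}$, and the same inequality holds because $\beta\le1$. ∎

## Appendix D: Proof of Theorem 4.3

Write $P(\tau)=\sqrt{NT\tau}$ and $Q(\tau)=TH(\tau)/\tau$. We use two known facts about $N$-armed bandits with losses in $[0,1]$.

- Some algorithm has expected regret $O(\sqrt{NK})$ over $K$ rounds against each fixed arm, even if the losses depend on its past actions [5, 10].
- For $2\le N\le T$, every algorithm has expected regret $\Omega(\sqrt{NT})$ on some fixed sequence of $T$ loss vectors [6].

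The second is a stateless instance of our problem, so it has every profile.

### D.1 Upper Bound

Divide time into $K=\lceil T/\tau\rceil\le2T/\tau$ batches of length at most $\tau$. The loss of arm $i$ in a batch is $1/\tau$ times the cost of running policy $i$ through that batch from the learner's current state. Run the algorithm above on these losses.

For each fixed $i$, this batch cost exceeds the batch total of $\ell_t(i)$ by at most $H(\tau)$. Hence
$$\mathrm{Reg}_T\lesssim\tau\sqrt{NK}+KH(\tau)\lesssim P(\tau)+Q(\tau).$$

### D.2 Lower Bound

Fix an integer $1\le\tau\le T/8$ with $N\tau\le T$. Put $\rho=1-1/\tau$ and $\epsilon=\frac1{48}\sqrt{N\tau/T}$. Let $U=\{1,\dots,N\}$, $X=[0,1]^N$, and $x_1=0$, and let policy $i$ always play $i$. With $e_u$ the standard basis vectors, define
$$x_{t+1}=\rho x_t+\frac{e_{u_t}}\tau,\qquad c_t(x,u)=\mathrm{clip}\big(\tfrac12+W_t-\epsilon x(i_\star);\,0,\,1\big).\tag{D.1}$$
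Here $i_\star$ is uniform on $U$. Independently, $W_{t+1}=\rho W_t+Z_t$ is a stationary centered Gaussian autoregression with standard deviation $1/12$. Its innovations $Z_t$ have variance $(1-\rho^2)/144\ge1/(144\tau)$.

**Proposition D.1.** *On (D.1), every bandit learner has average regret at least $\epsilon T/8=P(\tau)/384$.*

*Proof.* We may reveal $Y_t=W_t-\epsilon x_t(i_\star)$, which determines the observed cost. Then $Y_1=W_1$ and
$$Y_{t+1}-\rho Y_t=Z_t-\frac\epsilon\tau\mathbf 1\{u_t=i_\star\}.$$
We follow the change-of-measure argument of [6]. Let $T_i$ be the number of plays of $i$. Let $\mathbb P_i$ be the law of the interaction given $i_\star=i$, and let $\mathbb P_0$ be its law when $\epsilon$ is replaced by $0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le72\epsilon^2\,\mathbb E_0[T_i]/\tau$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_i\mathbb E_iT_i\le\frac TN+6\epsilon T\sqrt{\frac T{N\tau}}\le\frac{5T}8.$$

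Let $x^\star_t$ be the trajectory of policy $i_\star$. Then $0\le x^\star_t(i_\star)-x_t(i_\star)\le1$, and
$$\sum_tx^\star_t(i_\star)\ge T-\tau\ge\frac{7T}8,\qquad\sum_tx_t(i_\star)\le T_{i_\star}.$$
The learner's excess cost over policy $i_\star$ in round $t$ is nonnegative. It equals $\epsilon(x^\star_t(i_\star)-x_t(i_\star))$ unless $|W_t|>1/4$, an event of probability at most $1/9$ by Chebyshev's inequality. The average regret is therefore at least $\epsilon T(\frac78-\frac58-\frac19)\ge\epsilon T/8$. ∎

Let $\tau$ be the largest integer in $[1,T/8]$ with $P(\tau)\le Q(\tau)$. If there is none, then $T<8$ or $Q(1)<P(1)$. In both cases $P(1)+Q(1)\lesssim\sqrt{NT}$, and the stateless lower bound suffices.

Otherwise, $P(\tau)\le Q(\tau)\le T$ gives $N\tau\le T$ and $\epsilon\le H(\tau)/\tau$. In (D.1), the costs of two runs of one policy over $n$ rounds differ by at most $\epsilon\min\{n,\tau\}$. This is at most $H(n)$, because $H$ is concave and nondecreasing. So every realization has profile $\beta$, and Proposition D.1 gives regret $\gtrsim P(\tau)$.

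It remains to show that $\min(P+Q)\lesssim P(\tau)$. If $\tau+1>T/8$, then $P(\tau)\gtrsim T$, while $P(1)+Q(1)\le2T$. If not, maximality of $\tau$ gives
$$P(\tau+1)+Q(\tau+1)\le2P(\tau+1)\le3P(\tau).\qquad∎$$

## Appendix E: Proof of Corollary 4.4

Put $\kappa=1/(a-1)$. The upper bounds follow by substituting the profile of Proposition 3.3 into Theorem 4.1 and Appendix D.1. For the lower bounds, we check that the hard instances are IGS.

**Full information.** Take the instance of Appendix C with $\beta(n)=n^{-\kappa}$ and the norm defined there. The state space has diameter at most $1$.

Suppose that two states are at distance $d>0$, and put $K=(2/d)^{1/\kappa}$. The coordinates $n\ge K$ contribute at most $\sum_{n\ge K}w_n\le K^{-\kappa}=d/2$ to this distance. The other coordinates contribute at least $d/2$, and each loses at least a fraction $1/K$ of its contribution in one step. The next distance is thus at most
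$$d-\frac d{2K}=d-(d/2)^a.$$
Telescoping shows that the instance is $(a,2^a)$-IGS. Theorem 4.2 now gives the stated rates, since $\Lambda(m)$ has order $1$, $\log(2m)$, or $m^{1/2-\kappa}$ according as $a<3$, $a=3$, or $a>3$.

**Bandit feedback, $a>2$.** Put $\tau=\lfloor\frac18(T/N)^{1/(1+2\kappa)}\rfloor$. If $\tau=0$, then $T/N$ is bounded and the stateless lower bound suffices.

Otherwise, use (D.1) with the norm $\epsilon\|\cdot\|_\infty$, for which the diameter is $\epsilon$ and the costs are $1$-Lipschitz. Since $\tau^{1+2\kappa}\le T/N$, we have $\epsilon\le\tau^{-\kappa}$. The distances $d_j=\rho^jd_0$ between two runs therefore satisfy
$$\sum_jd_j^a\le\epsilon^{a-1}\tau d_0\le d_0.$$
Proposition D.1 gives regret $\gtrsim\sqrt{NT\tau}\asymp T(N/T)^{1/(a+1)}$.

**Bandit feedback, $a\le2$.** For $N\le T$, bandits with losses $l_t\in[0,1]^N$ and unit switching costs have minimax regret $\tilde\Omega(N^{1/3}T^{2/3})$ [12]. Take $X=\{e_1/2,\dots,e_N/2\}$ with the $\ell_1$ norm, constant policies, and
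$$x_{t+1}=e_{u_t}/2,\qquad c_t(x,u)=\tfrac12\big(l_t(u)+\|x-e_u/2\|_1\big).$$
This reproduces the switching-cost regret up to a factor of $2$ and an additive constant, which the stateless bound absorbs. Two runs of a policy merge in one step, so the instance is $(a,1)$-IGS. ∎

## Appendix F: Proof of Theorem 4.5

**Upper bound.** Put $G=\sum_{n=0}^{T-1}\nu_n$, which we may assume is positive. Each $\bar F_t$ is convex and $G$-Lipschitz, so it has a subgradient $g_t$ at $\theta_t$ with $\|g_t\|\le G$.

Let $b_1=\nu_1+G$, let $b_n=\nu_n$ for $2\le n<T$, and put $\gamma_n=b_n\sqrt{T/n}$. Sums below run over the $1\le n<T$ with $b_n>0$. Choose any $\theta_1\in\Theta$, set $\theta_s=\theta_1$ for $s<1$, and update
$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \langle g_t,\theta\rangle+\frac12\sum_n\gamma_n\|\theta-\theta_{t+1-n}\|^2.$$

Write $d_{t,n}=\|\theta_t-\theta_{t-n}\|$. Strong convexity of the objective gives, for every $\theta\in\Theta$,
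$$\langle g_t,\theta_{t+1}-\theta\rangle\le\frac12\sum_n\gamma_n\big(\|\theta-\theta_{t+1-n}\|^2-\|\theta-\theta_{t+1}\|^2-d_{t+1,n}^2\big).$$
When summed over $t$, the first two terms in the parentheses telescope to at most $n$. The assumptions on $F_t$ give
$$F_t(\theta_{1:t})-\bar F_t(\theta)\le\langle g_t,\theta_{t+1}-\theta\rangle+Gd_{t+1,1}+\sum_n\nu_nd_{t,n}.$$
Since $d_{1,n}=0$, the regret is at most
$$\sum_n\Big[\frac{n\gamma_n}2+\sum_{t=1}^T\Big(b_nd_{t+1,n}-\frac{\gamma_n}2d_{t+1,n}^2\Big)\Big]\le\sum_n\Big[\frac{n\gamma_n}2+\frac{Tb_n^2}{2\gamma_n}\Big]=\sqrt T\sum_nb_n\sqrt n.$$
This is at most the stated bound.

**Lower bound.** Take the signs of Appendix C.1 with $L=T$, and let
$$F_t(\theta_{1:t})=-\nu_0\xi_t\theta_t-\sum_{n=1}^{t-1}\nu_n\sigma^n_t\theta_{t-n}.$$
Each $\theta_s$ is independent of $\xi_s,\xi_{s+1},\dots$, so the learner's expected loss is zero. The best fixed $\theta$ has loss $-|D|/2$, where $D$ is as in Proposition C.1 with $b_n=\nu_n$. That proposition gives the bound on average over the signs, and hence for some fixed choice of them. ∎
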